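\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Moment Formulas\\ of Shuffled Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Zhang and Li predict the phase transition of shuffled regression from the mean and variance of one random variable $\Xi$, the score gap between a correct match and a competing one. Their main theorem gives these two moments in the non-oracle case, where the signal is unknown. Its proof is a long case analysis of Gaussian moments of order up to eight.

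\medskip
\noindent We give a short proof that works with the columns of the data instead of the rows. After a rotation, different columns are independent whatever the permutation is. Up to a negligible remainder, $\Xi$ is then a sum of one-column terms plus an orthogonal sum of two-column terms. Both variances follow from the formula for the expected product of four Gaussian variables.

\medskip
\noindent The argument also gives the exact mean and a finite-sample error bound for the variance. It covers every choice of limiting ratios for which the theorem is true, and we give counterexamples at the remaining boundary values.
\end{abstract}

\section{Introduction}

The subject of this paper is the shuffled regression model
\begin{equation}\label{eq:model}
Y=\Pi XB+\sigma W .
\end{equation}
The design $X\in\mathbb R^{n\times p}$ and the noise $W\in\mathbb R^{n\times m}$ are independent, with i.i.d.\ standard normal entries. The signal $B\in\mathbb R^{p\times m}$ and the noise level $\sigma\ge0$ are deterministic. The matrix $\Pi$ represents a deterministic permutation $\pi$ that moves $h$ indices, with the convention $(\Pi z)_\ell=z_{\pi(\ell)}$.

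When $B$ is unknown, one can estimate $\pi$ by solving the linear assignment problem with score matrix $YY^\top XX^\top$ \citep{zl20}. In row $i$, the correct match $\pi(i)$ outscores a competitor $j$ by
\begin{equation}\label{eq:xi}
\Xi=e_i^\top YY^\top XX^\top d,\qquad d=e_{\pi(i)}-e_j .
\end{equation}
Here $i$ and $j$ are uniform on $\{1,\dots,n\}$, independent of each other and of $(X,W)$. The main theorem of \citet[Theorem~2]{zl23b} gives the asymptotics of $\E\Xi$ and $\Var\Xi$. Our aim is a simple proof of it.

\subsection{Related work}

Two lines of work are relevant: (A) thresholds in shuffled regression, and (B) moments of Gaussian polynomials.

For a single response ($m=1$), \citet{lwx} find the sharp threshold for recovering $\pi$, and \citet{gwx} study the detection problem. For general $m$, the estimator above is analyzed by \citet{zl20,zl23a}, who motivate it by the identity $\E X^\top Y=(n-h)B$. The closest work to ours is \citet{zl23b}, which contains the only earlier proof of the moment formulas that we know. That paper inserts the formulas into a message passing heuristic to predict thresholds. The heuristic is not part of the theorem, and we make no claim about it.

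On the second topic, general formulas for moments of real Wishart matrices, written as sums over pairings, are given by \citet{bryc} and \citet{redelmeier}. We need only the four-variable identity of \citet{isserlis}. Two further ideas in our proof are borrowed. Splitting a statistic into orthogonal one-variable and two-variable parts is due to \citet{hoeffding}. Diagonalizing $B$ by rotation invariance is standard, and \citet[Proposition~1]{zl23b} do so in the oracle case.

\subsection{Our contributions}

The original proof expands $\E\Xi^2$ into six terms and separates the rows $\pi(i)$ and $j$ from the others by a leave-one-out argument. Since $\pi$ links different rows, the computation branches into four cases, and further according to coincidences such as $j=\pi^2(i)$ or $j=\pi^3(i)$. It takes seventeen lemmas.

We use the fact that $\pi$ does not link different \emph{columns}. A single decomposition over columns holds for all $\pi$, $i$ and $j$, and three short lemmas estimate its three parts. The leading terms of the variance involve only Gaussian moments of order at most four. We also obtain the exact mean, an error bound valid for all parameters, and the precise range of limiting ratios in which the theorem holds.

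\subsection{Notations}

We write $u\simeq v$ for $u/v\to1$, and $m\wedge p$ for $\min(m,p)$. The vectors $e_\ell$ are the standard basis of $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\E'$ and $\Var'$ are conditional on $(i,j)$. Constants in $O(\cdot)$ are absolute, except when a limit is being taken. Set
\[
f=n-h=\tr\Pi,\qquad \phi=\frac fn,\qquad a=\|B\|_F^2,\qquad b=\|B^\top B\|_F^2,\qquad s=a+m\sigma^2 .
\]
We assume $s>0$, since otherwise $\Xi=0$. Finally, $\chi_\ell=\mathbf 1\{\pi(\ell)=\ell\}$, so that $\E\chi_i=\E\chi_j=\phi$.

\section{Moment Computation Using Independent Columns}

\subsection{Construction of the columns}

Take a singular value decomposition $B=O_1\Lambda O_2^\top$, and replace $(X,W,Y,B)$ by $(XO_1,WO_2,YO_2,\Lambda)$. This preserves the model \eqref{eq:model}, the law of $(X,W)$, and the matrices $XX^\top$, $YY^\top$ and $YB^\top X^\top$. We may therefore assume that the columns $x_t$, $w_r$, $y_r$ of $X$, $W$, $Y$ satisfy
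\[
y_r=\lambda_r\Pi x_r+\sigma w_r ,
\]
where the $\lambda_r$ are the singular values of $B$. Throughout, $r$ ranges over $1,\dots,m$ and $t$ over $1,\dots,p$. For $r>p$, we read $\lambda_r$ and $\lambda_rx_r$ as zero.

Let \emph{block $k$} consist of whichever of $x_k$ and $w_k$ exist. The blocks are independent, and $y_r$ depends only on block $r$. With $c_r=\lambda_r^2+\sigma^2$, the covariances within a block are
\begin{equation}\label{eq:cov}
\E x_tx_t^\top=I,\qquad \E y_ry_r^\top=c_rI,\qquad \E y_rx_r^\top=\lambda_r\Pi .
\end{equation}
We have $\sum_r\lambda_r^2=a$ and $\sum_rc_r=s$, and also
\begin{equation}\label{eq:sums}
b=\sum_r\lambda_r^4\ \le\ \sum_rc_r\lambda_r^2\ \le\ \sum_rc_r^2\ \le\ \min\big(s^2,\ b+2\sigma^2s\big).
\end{equation}

\subsection{The oracle case}

For centered jointly Gaussian variables, Isserlis' identity (Appendix~\ref{app:facts}) gives
\begin{align}
\Cov(g_1g_2,g_3g_4)&=\E[g_1g_3]\,\E[g_2g_4]+\E[g_1g_4]\,\E[g_2g_3],\label{eq:wick}\\
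\Var(g_1g_2)&=\E g_1^2\,\E g_2^2+(\E g_1g_2)^2 .\label{eq:prod}
\end{align}
As a warm-up, suppose that $B$ is known, so that the score matrix is $YB^\top X^\top$. For fixed $i$ and $j\ne\pi(i)$, the gap is the sum of independent terms
\begin{equation}\label{eq:oracle}
\sum_r\la y_r,e_i\ra\,\la\lambda_rx_r,d\ra .
\end{equation}
The two factors in term $r$ have variances $c_r$ and $2\lambda_r^2$, and covariance $\lambda_r^2$. By \eqref{eq:prod}, the gap has mean $a$ and variance $3b+2\sigma^2a$, as in \citet[Section~3.2]{zl23b}.

\section{Extension to Non-Oracle Case}

Part (i) below is Theorem~2 of \citet{zl23b}, and part (ii) is the finite-sample statement from which we deduce it.

\begin{theorem}\label{thm:main}
(i) Let $n,m\to\infty$ with $p/n\to\tau_p\in(0,\infty)$ and $h/n\to\tau_h\in(0,1)$. For arbitrary $B$, $\sigma$ and $\pi$, which may depend on $n$,
\begin{align}
\E\Xi\simeq{}&n(1-\tau_h)\big[(1+\tau_p)\|B\|_F^2+m\tau_p\sigma^2\big],\label{eq:mean}\\
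\Var\Xi\simeq{}&n^2\tau_h(1-\tau_h)\tau_p^2\big[\|B\|_F^2+m\sigma^2\big]^2\notag\\
&+n^2\big[2\tau_p+3(1-\tau_h)^2+6\tau_p(1-\tau_h)^2+(3-\tau_h)\tau_p^2\big]\|B^\top B\|_F^2 .\label{eq:var}
\end{align}
(ii) For all $n,m,p,B,\sigma$ and $\pi$,
\[
\E\Xi=fa+\phi ps-\frac{ps+a}{n},\qquad \sqrt{\Var\Xi}=\sqrt V+O(\delta),
\]
where
\[
V=\phi(1-\phi)p^2s^2+\big[2np+3f^2+6\phi fp+(2+\phi)p^2\big]b,\qquad
\delta^2=(n+p)^2\Big(\sigma^2s+\frac{s^2}{n}\Big).
\]
\end{theorem}

The original statement also lets $m/n$ converge, which is not needed. It does not specify the range of $\tau_p$ and $\tau_h$. Proposition~\ref{prop:boundary} shows that it is false at every value omitted from part (i).

\subsection{Proof outline}

This subsection gives the whole argument except for three estimates, which are proved in Appendix~\ref{app:main}.

\paragraph{Computation of the mean.}
By \eqref{eq:cov} and Isserlis' identity applied to each entry,
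\[
\E\,y_ry_r^\top x_tx_t^\top=c_rI+\mathbf 1\{r=t\}\,\lambda_r^2\,(f\Pi+\Pi^2).
\]
Summing over $r$ and $t$ gives $\E'\Xi=ps\,d_i+fa\,d_{\pi(i)}+a\,d_{\pi^2(i)}$. Averaging over $j$, we get
\begin{equation}\label{eq:condmean}
\E[\Xi\mid i]=(ps+a)(\chi_i-1/n)+fa(1-1/n).
\end{equation}
Averaging over $i$ gives the mean in part (ii).

\paragraph{Computation of the variance.}
There are three phases.

\begin{itemize}
\item \textbf{Phase I: Column decomposition.}
Define the variables
\[
\alpha_r=\la y_r,e_i\ra,\qquad u_r=\alpha_ry_r-c_re_i,\qquad v_t=\la x_t,d\ra x_t-d,
\]
and $Z_r=\la y_r,x_r\ra-f\lambda_r$ for $r\le m\wedge p$. Given $(i,j)$, each of them depends on one block and is centered, by \eqref{eq:cov}. Since $YY^\top e_i=\sum_r\alpha_ry_r$ and $XX^\top d=pd+\sum_tv_t$,
\[
\Xi=p\sum_r\alpha_r\la y_r,d\ra+\sum_{r\le m\wedge p}\alpha_r\la y_r,v_r\ra+\sum_{r\ne t}\la u_r+c_re_i,\,v_t\ra .
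\]
Substituting $\la y_r,v_r\ra=(f\lambda_r+Z_r)\la x_r,d\ra-\la y_r,d\ra$ yields $\Xi=L+Q+R$, where
\begin{align*}
L&=\sum_r\alpha_r\,\la py_r+f\lambda_rx_r,\,d\ra,\\
Q&=\sum_{r\ne t}\la u_r,v_t\ra,\\
R&=\sum_{r\le m\wedge p}\alpha_r\big(Z_r\la x_r,d\ra-\la y_r,d\ra\big)+\sum_{r\ne t}c_r\la e_i,v_t\ra .
\end{align*}

\item \textbf{Phase II: Three estimates.}
The sum $L$ has the same form as the oracle gap \eqref{eq:oracle}. Each term of $Q$ is an inner product of independent centered vectors. For $R$, a crude bound is enough. Lemmas~\ref{lem:L}--\ref{lem:R} give $\Cov(L,Q)=0$ and
\begin{align*}
\Var L&=\phi(1-\phi)p^2s^2+\big[3f^2+6\phi fp+(2+\phi)p^2\big]b+O(\delta^2),\\
\Var Q&=2np\,b+O(\delta^2),\\
\E R^2&=O(\delta^2).
\end{align*}

\item \textbf{Phase III: Summation.}
It follows that $\Var(L+Q)=V+O(\delta^2)$, so the standard deviation of $L+Q$ is $\sqrt V+O(\delta)$. Adding $R$ changes it by at most $(\E R^2)^{1/2}=O(\delta)$. This proves part (ii).
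\end{itemize}

\paragraph{Passage to the limit.}
In the setting of part (i), $\phi\to1-\tau_h$ and $f\to\infty$. The term $(ps+a)/n$ is at most $1/f$ times $fa+\phi ps=n\phi\,[a+(p/n)s]$, which gives \eqref{eq:mean}.

The coefficients of $n^2s^2$ and $n^2b$ in $V$ converge to the corresponding coefficients in \eqref{eq:var}, and both limits are positive. Since $\sigma^2\le s/m$,
\[
\delta^2\le(n+p)^2s^2\Big(\frac1m+\frac1n\Big)=o(n^2s^2)=o(V).
\]
Hence $\Var\Xi\simeq V$, which gives \eqref{eq:var}. \qed

\begin{remark}
One may prefer to draw $j$ among the wrong matches only. The event $j=\pi(i)$ has probability $1/n$, and $\Xi$ vanishes on it. Excluding it multiplies $\E\Xi$ and $\E\Xi^2=O((n+p)^2s^2)$ by $n/(n-1)$. The variance changes by $O(\delta^2)$, so part (i) holds under either convention.
\end{remark}

\subsection{An illustrating example}

A signal with equal singular values shows that the range in part (i) cannot be enlarged.

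\begin{proposition}\label{prop:boundary}
Let $\tau_m,\tau_p\ge0$ and $\tau_h\in[0,1]$ satisfy $\tau_p\tau_h(1-\tau_h)=0$. There are models with $m,p,h\to\infty$ and $(m,p,h)/n\to(\tau_m,\tau_p,\tau_h)$ for which the right side of \eqref{eq:var} is $o(\Var\Xi)$, whatever $\sigma$ is.
\end{proposition}

\begin{proof}
Choose $m,p,h$ with these limiting ratios so that $m$, $p$, $h$ and $n-h$ are all at least $n^{0.9}$ for large $n$. Let $B$ have $k=m\wedge p$ singular values equal to $1$, so that $b=k\le s$. The right side of \eqref{eq:var} is $O(n^2k)$. On the other hand, \eqref{eq:condmean} gives
\[
\Var\Xi\ \ge\ \Var\E[\Xi\mid i]\ \ge\ \phi(1-\phi)p^2k^2\ \ge\ n^{-0.2}\,n^{1.8}\,n^{0.9}\,k=n^{2.5}k .\qedhere
\]
\end{proof}

\begin{remark}
Part (ii) still applies on the boundary. For instance, let $\sigma=0$, $p=o(n)$ and $\tau_h<1$. Then $s^2=a^2\le pb$, so $\delta^2=o(n^2b)$ and
\[
\Var\Xi\simeq3f^2b+\phi(1-\phi)p^2a^2 .
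\]
The first term is the limit used by \citet[Section~4.2.2]{zl23b}. In this setting, that limit is correct exactly when the second term is $o(n^2b)$.
\end{remark}

\section{Conclusion}

The moment formulas of Zhang and Li follow from one decomposition over independent columns. The decomposition also explains the terms of \eqref{eq:var}. The first line arises because the mean gap is larger, by about $ps$, in the rows that $\pi$ leaves fixed. The coefficient $2\tau_p$ comes from interactions between distinct columns. The rest is the variance of an oracle-type gap in which $XB$ is replaced by $(n-h)XB+pY$.

\appendix

\section{Analysis of the Non-Oracle Case}\label{app:main}

We prove the three estimates of Phase II. Note that $|d|^2\le2$ and $|d_\ell|\le1$ always hold, and that $(n+p)s^2\le\delta^2$.

\begin{lemma}\label{lem:L}
$\Var L=\phi(1-\phi)p^2s^2+\big[3f^2+6\phi fp+(2+\phi)p^2\big]b+O(\delta^2)$.
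\end{lemma}

\begin{proof}
Write $L=\sum_r\alpha_r\beta_r$ with $\beta_r=\la py_r+f\lambda_rx_r,d\ra$. Given $(i,j)$, the pairs $(\alpha_r,\beta_r)$ are independent, centered and Gaussian. By \eqref{eq:cov},
\begin{gather*}
\E'\alpha_r^2=c_r,\qquad \E'\alpha_r\beta_r=pc_r\,d_i+f\lambda_r^2\,d_{\pi(i)},\\
\E'\beta_r^2=(p^2c_r+f^2\lambda_r^2)|d|^2+2pf\lambda_r^2\,d^\top\Pi d .
\end{gather*}
We apply \eqref{eq:prod} and sum over $r$. By \eqref{eq:sums}, both $\sum_rc_r^2$ and $\sum_rc_r\lambda_r^2$ equal $b+O(\sigma^2s)$. Therefore
\[
\E'L=ps\,d_i+fa\,d_{\pi(i)},\qquad \Var'L=Kb+O(\delta^2),
\]
where
\[
K=(p^2+f^2)|d|^2+2pf\,d^\top\Pi d+(p\,d_i+f\,d_{\pi(i)})^2 .
\]
The definition of $d$ gives $d^\top\Pi d=\chi_i+\chi_j-\mathbf 1\{j=\pi^2(i)\}-\mathbf 1\{j=i\}$. So, outside the event $j\in\{i,\pi(i),\pi^2(i)\}$,
\[
d_i=\chi_i,\qquad d_{\pi(i)}=1,\qquad |d|^2=2,\qquad d^\top\Pi d=\chi_i+\chi_j .
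\]
We substitute these values on that event too. The event has probability at most $3/n$, and both $(\E'L)^2$ and $Kb$ are $O((n+p)^2s^2)$ before and after the substitution. Hence $\Var(\E'L)$ and $\E[Kb]$ change by $O((n+p)^2s^2/n)=O(\delta^2)$. By the law of total variance,
\[
\Var L=\Var(ps\chi_i+fa)+b\,\E\big[2p^2+2f^2+2pf(\chi_i+\chi_j)+(p\chi_i+f)^2\big]+O(\delta^2).
\]
Since $\chi_i$ and $\chi_j$ are Bernoulli variables with mean $\phi$, this is the claim.
\end{proof}

\begin{lemma}\label{lem:Q}
$\E Q=\E[LQ]=0$ and $\E Q^2=2np\,b+O(\delta^2)$.
\end{lemma}

\begin{proof}
Condition on $(i,j)$, and put $Q_{rt}=\la u_r,v_t\ra$ for $r\ne t$. Integrating $Q_{rt}$ over block $r$ alone gives zero, and so does integrating it over block $t$ alone. Thus $Q_{rt}$ is orthogonal to every square-integrable function that omits one of these two blocks. This includes the constants, every term of $L$, and every other term of $Q$ except $Q_{tr}$. The first claim follows, and
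\[
\E'Q^2=\sum_{r\ne t}\E'Q_{rt}^2+\sum_{\substack{r\ne t\\ r,t\le m\wedge p}}\E'Q_{rt}Q_{tr}.
\]
By \eqref{eq:wick},
\begin{equation}\label{eq:uv}
\E'u_ru_r^\top=c_r^2\,(I+e_ie_i^\top),\qquad \E'v_tv_t^\top=|d|^2I+dd^\top .
\end{equation}
Since $u_r$ and $v_t$ are independent, $\E'Q_{rt}^2$ is the trace of the product of these matrices:
\[
\E'Q_{rt}^2=\kappa c_r^2,\qquad \kappa=(n+2)|d|^2+d_i^2 .
\]
The Cauchy--Schwarz inequality then gives $|\E'Q_{rt}Q_{tr}|\le\kappa c_rc_t$. Counting these cross terms together with the missing terms $r=t$, we obtain
\[
\Big|\E'Q^2-\kappa p\sum_rc_r^2\Big|\le\kappa\sum_{r,t\le m\wedge p}c_rc_t\le\kappa s^2 .
\]
Finally, $\E|d|^2=2(1-1/n)$, so $\E\kappa=2n+O(1)$. By \eqref{eq:sums},
\[
\E Q^2=2np\,b+O\big(np\,\sigma^2s+(n+p)s^2\big)=2np\,b+O(\delta^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:R}
$\E R^2=O((n+p)s^2)=O(\delta^2)$.
\end{lemma}

\begin{proof}
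Condition on $(i,j)$, and let $\|\cdot\|_q$ be the conditional $L^q$ norm. By \eqref{eq:cov} and \eqref{eq:wick},
\[
\E Z_r^2=nc_r+\lambda_r^2\tr(\Pi^2)\le2nc_r .
\]
As $Z_r$ is a centered quadratic form in $(x_r,w_r)$, Lemma~\ref{lem:quad} gives $\|Z_r\|_4=O(\sqrt{nc_r})$. The variables $\alpha_r$, $\la x_r,d\ra$ and $\la y_r,d\ra$ are centered Gaussians with variances at most $c_r$, $2$ and $2c_r$. By H\"older's inequality, term $r$ of the first sum in $R$ has $L^2$ norm at most
\[
\|\alpha_r\|_8\,\|Z_r\|_4\,\|\la x_r,d\ra\|_8+\|\alpha_r\|_4\,\|\la y_r,d\ra\|_4=O(c_r\sqrt n).
\]
So the first sum has $L^2$ norm $O(s\sqrt n)$.

The second sum is a linear combination of the $p$ independent centered variables $\la e_i,v_t\ra$, with coefficients in $[0,s]$. Each of these variables has variance at most $3$, by \eqref{eq:uv}. So the second sum has $L^2$ norm at most $s\sqrt{3p}$. Both bounds are uniform in $(i,j)$, and the lemma follows.
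\end{proof}

\section{Useful Facts}\label{app:facts}

The proof uses two classical facts about Gaussian variables.

\begin{lemma}[\citealp{isserlis}]
If $g_1,\dots,g_4$ are centered and jointly Gaussian, then
\[
\E[g_1g_2g_3g_4]=\E[g_1g_2]\,\E[g_3g_4]+\E[g_1g_3]\,\E[g_2g_4]+\E[g_1g_4]\,\E[g_2g_3].
\]
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $g$ be a standard Gaussian vector, $A$ a real square matrix, and $Z=g^\top Ag-\tr A$. Then $\E Z^4=O\big((\E Z^2)^2\big)$.
\end{lemma}

\begin{proof}
Diagonalizing the symmetric part of $A$, we may write $Z=\sum_k\mu_k\xi_k$, where the $\xi_k$ are independent copies of $g_1^2-1$. Then $\E Z^2=2\sum_k\mu_k^2$. Since the $\xi_k$ are centered,
\[
\E Z^4\le3\sum_{k,\ell}\mu_k^2\mu_\ell^2\,\E[\xi_k^2\xi_\ell^2]\le3\,\E\xi_1^4\,\Big(\sum_k\mu_k^2\Big)^2 .\qedhere
\]
\end{proof}

\end{document}
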